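# Tensor Belief Propagation Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor belief propagation runs the junction tree algorithm on mixtures of rank-1 tensors, keeping $K$ sampled terms after each multiplication. For $C$ cliques and induced width $T$, Wrigley, Lee and Ye showed that $K=O(C^2(M/B)\epsilon^{-2}(T+\log(C/\delta)))$ gives relative error $\epsilon$ with probability $1-\delta$, where $M/B$ measures the range of the values encountered. We give a correlated sampling rule for which $K=O(\sqrt C\,(M/B)/\epsilon)$ suffices, with a median over logarithmically many runs. For clusters of equal size, $M/B$ improves to its square root. The underlying bound needs a weaker hypothesis, covers $B=0$, and is optimal in the worst case among unbiased local rules. We also sharpen the analysis of the original algorithm and give a deterministic version.

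## 1. Introduction

Computing marginals is a basic task in the use of graphical models. The junction tree algorithm does this exactly, but its messages grow exponentially with the induced width. Approximate methods must therefore decide how much of each message to keep.

Tensor belief propagation (TBP) (Wrigley et al., 2017) keeps $K$ independently sampled rank-1 terms of every product. Its analysis asks every cell of every product to be accurate, and then adds up the worst-case errors.

We observe that a marginal depends on a product through a single linear functional. That functional is unknown when the product is formed, but its values on the individual terms are well predicted by their values at a few random cells. Balancing the sample on those cells reduces the error from order $K^{-1/2}$ to order $K^{-1}$, whatever the width. The errors of successive multiplications form a martingale, so together they cost only a factor $\sqrt C$.

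The table gives the resulting bounds for $N\le C(T+1)$ variables, up to constants. The entries for thinning count all repetitions.

| Multiplication rule | Terms kept per multiplication |
|---|---|
| Independent sampling (Wrigley et al., 2017) | $C^2(M/B)\,\epsilon^{-2}(T+\log(C/\delta))$ |
| Independent sampling (Theorem 3) | $C(M/B)\,\epsilon^{-2}\log(N/\delta)$ |
| **Thinning (Corollary 1)** | $\sqrt C\,(M/B)\,\epsilon^{-1}\log(N/\delta)$ |
| **Thinning, equal cluster sizes (Corollary 1)** | $\sqrt{CM/B}\;\epsilon^{-1}\log(N/\delta)$ |
| Deterministic rounding (Theorem 4) | $C(M/B)^3\,\epsilon^{-1}$, with $\delta=0$ |

## 2. Related Work

The closest result is Theorem 1 of Wrigley et al. (2017), and we know of no later improvement of it. TBP resembles sequential Monte Carlo on trees (Lindsten et al., 2017; Kuntz et al., 2024). For particle methods on chains, variance linear in the number of steps is known under mixing conditions (Cérou et al., 2011), and Theorem 3 is in this spirit. Quasi-Monte Carlo (Gerber & Chopin, 2015) and herding (Lacoste-Julien et al., 2015) have been used to improve on independent particles by exploiting low dimension or smoothness. We assume neither.

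Our tools come from discrepancy theory. Repeated halving with balanced signs is a standard way to compress a sum (Karnin & Liberty, 2019). Kernel thinning attains error nearly $1/K$ for a fixed function in a given kernel space (Dwivedi & Mackey, 2022), and Shetty et al. (2022) accelerate it using blocks. Drawing signs from a stationary Gaussian walk is due to Liu et al. (2022). Metropolis versions are used by Smirnov & Vershynin (2026) and Altschuler & Tikhomirov (2026). Appending unit vectors to control residuals follows Harshaw et al. (2024), and our random cells act as random features (Bach, 2017). What we add is a normalisation that makes the error depend only on the terms of the cluster belief, the analysis through the junction tree, and a matching lower bound.

Section 5 also uses the rounding of Beck & Fiala (1981), the prefix search of Kushilevitz & Mansour (1993), and unbiased sparsification of vectors (Lim & Weare, 2017). Other compression methods for inference include Fourier truncation (Xue et al., 2016), sketching (Heddes et al., 2026), and the deterministic compression that Yin & Zhang (2026) apply to high-temperature spin systems.

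## 3. Preliminaries

Let $D(\mathbf x)=\prod_{c=1}^C\phi_c(\mathbf x_c)$ on $\{\pm1\}^N$, with $C\ge2$ and $Z=\sum_{\mathbf x}D(\mathbf x)>0$. Write $D_i(x_i)$ for the unnormalised marginals and $p_i(x_i)=D_i(x_i)/Z$. Let $p_*$ be the smallest non-zero $p_i(x_i)$. We write $\mu(f)$ for the average of $f$ over its cells, and take $0<\epsilon,\delta\le1$. Running times count real arithmetic operations and random draws, and $\tilde O$ hides logarithms.

A *mixture* is a list of terms $f=\sum_k a_k\psi_k$, where $a_k>0$ and each tensor $\psi_k$ is a product of non-negative univariate factors. Each potential is given as a mixture. The *weight* and *height* of $f$ are
$$W(f)=\sum_k a_k,\qquad H(f)=W(f)\max_{k,\mathbf x}\psi_k(\mathbf x).$$
Thus $H(f)$ is the largest tensor value once the weights are normalised to sum to one.

The exact product of two mixtures has one term for each pair of terms. To sum out a variable, we delete its factor from each tensor and multiply the weight by the sum of that factor. Terms of weight zero are dropped. Every term carries a *label*, recording which term of each potential it came from.

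Fix a junction tree of induced width $T$, with each potential assigned to a cluster and at least one assigned to every leaf. The *operands* of a cluster $s$ are its potentials and incoming messages. Their product is its *belief*. A message is the product of all operands except the recipient's message, summed down to the separator. Products are formed pairwise in a fixed order. One belief is therefore computed by an expression tree with $C-1$ multiplications, in which each potential occurs once.

TBP replaces each pairwise product $f$ by $K$ terms drawn independently in proportion to their weights, each with new weight $W(f)/K$. The estimate $\tilde D_i$ is read from the belief of a cluster containing $X_i$. As in the proof of Wrigley et al. (2017), the products forming a belief count as multiplications. We do not use their optional reweighting.

Their theorem assumes that the normalised tensors produced by multiplications are at most $M$, and that every cell of every product being approximated is at least $B$. It concludes that, with the sample size in the first row of the table,
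$$(1-\epsilon)D_i(x_i)\le\tilde D_i(x_i)\le(1+\epsilon)D_i(x_i)\quad\text{for all }i,x_i \tag{1}$$
with probability at least $1-\delta$. For $B=0$ it gives only consistency.

We use a parameter that does not refer to a random run. Let $F_s$ be the belief at $s$, as a mixture, when all products are exact. Then $\mu(F_s)=2^{-|\mathbf X_s|}Z$. Define
$$\rho=\max_s \frac{H(F_s)}{\mu(F_s)},$$
where $s$ ranges over clusters with at least two operands. This is always finite, and we will see that $\rho\le M/B$.

We measure errors by $d(y,y_0)=y\ln(y/y_0)-y+y_0$, with $d(0,0)=0$. This function is homogeneous of degree one and satisfies the standard inequalities
$$d(y,y_0)\le\frac{(y-y_0)^2}{y_0},\qquad d(y,1)\ge\frac{3(y-1)^2}{2(y+2)}. \tag{2}$$
For a bounded non-negative martingale, telescoping $\mathbb E[Y_j\ln Y_j]$ gives
$$\mathbb E\,d(Y_n,Y_0)=\sum_{j=1}^n\mathbb E\,d(Y_j,Y_{j-1}). \tag{3}$$

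## 4. Thinned Tensor Belief Propagation

*Thinned TBP* differs from TBP only in multiplication. It forms the exact pairwise product and reduces it with Algorithm 1.

**Algorithm 1** Thinning

**input** A mixture $f=\sum_k a_k\psi_k$ and a size $K$.

While $f$ has $n>K$ terms, perform the following round.

1. Set $L=1+\ln(n/K)$, $m=\lceil K^2L^2/(3n)\rceil$ and $q=\lfloor n/(2m)\rfloor$.
2. Pair each of the $qm$ lightest terms $k$ with its own partner $l$ among the other terms. Group the pairs into $q$ blocks of size $m$.
3. Independently in each block, apply Lemma 2 to the functions $u=a_k(\psi_k-\psi_l)$, obtaining a sign $\xi\in\{-1,0,1\}$ for each pair.
4. Replace $(a_k,a_l)$ by $(a_k+\xi a_k,\ a_l-\xi a_k)$, and drop terms of weight zero.

**output** The remaining mixture $\tilde f$.

Since $L\le n/K$, we have $m\le\lceil n/3\rceil\le n/2$. Hence $q\ge1$ and $n/4\le qm\le n/2$, so the pairing exists.

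### 4.1. Correlated Signs

The first lemma is a form of the argument of Liu et al. (2022).

**Lemma 1.** Given vectors $v_1,\dots,v_m$ with $\sum_k\|v_k\|^2\le2m$, one can draw $\xi\in\{-1,0,1\}^m$ such that $\mathbb E\xi=0$, the expected number of entries equal to $-1$ is at least $m/5$, and for every $\theta$,
$$\mathbb E\Big(\sum_k\xi_k\langle v_k,\theta\rangle\Big)^2\le4\|\theta\|^2.$$

*Proof.* Let $\varphi$ be the standard Gaussian density, and draw $g_0$ from it. At step $k$, choose a uniform sign $\sigma$. Set $\xi_k=\sigma$ with probability $\min\{1,\varphi(g_{k-1}+\sigma v_k)/\varphi(g_{k-1})\}$, and $\xi_k=0$ otherwise. Put $g_k=g_{k-1}+\xi_kv_k$.

These are Metropolis steps, so every $g_k$ is standard Gaussian. The second moment bound follows from $\sum_k\xi_kv_k=g_m-g_0$. Negating $g_0$ and all proposals negates $\xi$, so $\xi$ is symmetric.

Finally, $P(\xi_k=0)$ is the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(v_k,I)$, which is at most $\|v_k\|/\sqrt{2\pi}$. These probabilities sum to at most $m/\sqrt\pi$, and $(1-1/\sqrt\pi)/2>1/5$. □

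**Lemma 2.** Given functions $u_1,\dots,u_m$ on a cluster, one can draw $\xi\in\{-1,0,1\}^m$ with $O(m^2)$ evaluations and operations, such that $\mathbb E\xi=0$, the expected number of entries equal to $-1$ is at least $m/5$, and for every function $b$,
$$\mathbb E\Big(\sum_k\xi_k\,\mu(u_kb)\Big)^2\le\frac8m\sum_k\mu(u_k^2b^2).$$

*Proof.* Let $Q=(\sum_ku_k^2)^{1/2}$, and draw independent uniform cells $\mathbf x^1,\dots,\mathbf x^m$. Apply Lemma 1 to
$$v_k=\Big(\big(u_k(\mathbf x^j)/Q(\mathbf x^j)\big)_{j\le m},\ e_k\Big)\in\mathbb R^{2m},$$
where $e_k$ is the $k$th unit vector and $0/0=0$. Their squared norms sum to at most $2m$.

For the analysis, define
$$r_k=\mu(u_kb)-\frac1m\sum_ju_k(\mathbf x^j)b(\mathbf x^j),\qquad
\theta=\Big(\big(Q(\mathbf x^j)b(\mathbf x^j)/m\big)_{j\le m},\ (r_k)_{k\le m}\Big).$$
Then $\langle v_k,\theta\rangle=\mu(u_kb)$. Each $r_k$ is the error of a sample mean, so $\mathbb Er_k^2\le\mu(u_k^2b^2)/m$. Therefore $\mathbb E\|\theta\|^2\le2\mu(Q^2b^2)/m$. Use Lemma 1 conditionally on the cells, and then average. □

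### 4.2. Multiplication

**Proposition 1.** Algorithm 1 terminates almost surely, preserves $W(f)$, and preserves each weight in expectation. If $b\ge0$ and $W(f)\psi_k(\mathbf x)b(\mathbf x)\le\beta$ for all $k,\mathbf x$, then
$$\mathbb E\,d\big(\mu(\tilde fb),\mu(fb)\big)\le\frac{3200\,\beta}{K^2}.$$
On $n_0$ input terms, the expected time is $\tilde O((T+1)(n_0+K^2))$.

*Proof.* Each update moves weight within a pair and has mean zero. Weights stay non-negative because $a_k\le a_l$. They are thus bounded martingales with constant sum $W$.

Consider a round with $n$ terms. Let $y$ and $y'$ be the values of $\mu(fb)$ before and after it. Each light term has $a_k\le2W/n$, so the function attached to its pair satisfies
$$u^2b^2\le\frac{2W}{n}\big(a_k\psi_k^2+a_l\psi_l^2\big)b^2\le\frac{2\beta}{n}\big(a_k\psi_k+a_l\psi_l\big)b.$$
The blocks are independent. Conditionally on the past, Lemma 2 therefore gives $\mathbb E(y'-y)^2\le16\beta y/(nm)$. By (2),
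$$\mathbb E\,d(y',y)\le\frac{48\beta}{K^2L^2}. \tag{4}$$

The round leaves $n'$ terms, where $n'\ge n/2>K/2$ and $\mathbb E(n-n')\ge qm/5\ge n/20$. With $L'=1+\ln(n'/K)$,
$$\frac1{L'}-\frac1L\ge\frac{\ln(n/n')}{L^2}\ge\frac{n-n'}{nL^2}.$$
So $1/L$ increases by at least $1/(20L^2)$ in conditional expectation. It always lies between $0$ and $1/(1-\ln2)<3.3$. Hence
$$\mathbb E\sum_{\text{rounds}}L^{-2}\le66.$$
In particular, the expected number of rounds is at most $66(1+\ln n_0)^2$. Bounded convergence gives unbiasedness of the output, and summing (4) using (3) gives the error bound.

Each round needs a sort and $O(qm^2)=O(n+K^2L^2)$ tensor evaluations, which gives the running time. □

### 4.3. Theoretical Analysis

**Theorem 1.** For every model and every $K\ge1$, thinned TBP is unbiased. Whenever $p_i(x_i)>0$,
$$\mathbb E\left|\frac{\tilde D_i(x_i)}{D_i(x_i)}-1\right|\le\frac{80}{K}\sqrt{\frac{C\rho}{p_i(x_i)}}. \tag{5}$$
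If
$$K\ge\frac{200}{\epsilon}\sqrt{\frac{C\rho}{p_*}},$$
then the entrywise medians of $\lceil8\ln(2N/\delta)\rceil$ independent runs satisfy (1) with probability at least $1-\delta$.

*Proof.* Fix the event $A=\{X_i=x_i\}$, and root the junction tree at the cluster from which $\tilde D_i$ is read. Evaluate its belief one cluster at a time, children first. Call a potential or intermediate result *live* if it has not yet been used.

Let $Y$ be the sum, over the variables not yet eliminated, of $1_A$ times the product of the live mixtures. Initially $Y=D_i(x_i)$, and finally $Y=\tilde D_i(x_i)$. Exact products do not change $Y$. Marginalisations do not change it either, by the running intersection property. By Proposition 1, $Y$ is a bounded non-negative martingale. This proves unbiasedness, and shows that zero marginals are estimated exactly.

Consider the thinning of a product $f$ in cluster $s$. Multiply all other live mixtures exactly, and sum out the remaining variables outside $\mathbf X_s$. Call the resulting mixture $b^\circ$. Let $b$ be obtained in the same way with $1_A$ inserted. Then
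$$0\le b\le b^\circ,\qquad Y=2^{|\mathbf X_s|}\mu(fb). \tag{6}$$
Every tensor $\psi_k$ of $f$ satisfies $W(f)\psi_kb\le H(fb^\circ)$. So Proposition 1 applies, conditionally on the past, with $\beta=H(fb^\circ)$.

We next bound $\mathbb E\beta$. No variable of $\mathbf X_s$ has been eliminated yet. Each other variable is summed out in $fb^\circ$ only after all its factors have been collected. Hence a term of $fb^\circ$ has the same tensor as the term of $F_s$ with the same label. Its weight is the weight in $F_s$, multiplied by the factors by which earlier thinnings changed the terms it descends from.

Count this multiplier as zero for a discarded label. It is then a martingale started at 1. Thus $\mathbb EW(fb^\circ)=W(F_s)$, and
$$\mathbb E\beta\le H(F_s)\le\rho\,2^{-|\mathbf X_s|}Z.$$

By (6) and homogeneity, this multiplication contributes at most $3200\rho Z/K^2$ to the sum (3) for $Y$. Writing $U=\tilde D_i(x_i)/D_i(x_i)$, we obtain
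$$\mathbb E\,d(U,1)\le\frac{3200\,C\rho}{p_i(x_i)K^2}. \tag{7}$$
Since $\mathbb EU=1$, Cauchy–Schwarz and (2) give $(\mathbb E|U-1|)^2\le2\,\mathbb E\,d(U,1)$. This proves (5).

If $|U-1|>\epsilon$, then $d(U,1)\ge3\epsilon^2/8$ by (2). For the stated $K$, Markov's inequality and (7) bound the probability of this event by $1/4$. By Hoeffding's inequality, the median of $J$ runs fails with probability at most $e^{-J/8}$. A union bound over the $2N$ entries completes the proof. □

**Corollary 1.** Suppose that the bounds $M$ and $B>0$ of Wrigley et al. (2017) hold for TBP. It is enough that they hold with probability bounded away from zero for arbitrarily large sample sizes. Let $\Delta$ be the largest difference between two cluster sizes. Then
$$\rho\le\frac MB,\qquad \frac{\rho}{p_*}\le\frac{2M}{B}\min\Big\{\frac MB,\,2^\Delta\Big\}.$$
Hence Theorem 1 gives (1) with $K=O(\sqrt C\,(M/B)/\epsilon)$, and with $K=O(\sqrt{CM/B}/\epsilon)$ if $\Delta$ or $1/p_*$ is bounded.

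*Proof.* Let the sample size of TBP tend to infinity. By the law of large numbers and induction over the expression tree, the total weight of each label converges in probability to its exact value. Therefore $H(F_s)\le M$ and $F_s\ge B$ for every cluster with at least two operands. In particular, $B\le\mu(F_s)\le M$ and $\rho\le M/\min_s\mu(F_s)$.

Since $C\ge2$, each variable lies in such a cluster $s'$, and so $p_i(x_i)\ge B/(2\mu(F_{s'}))$. Finally, $\mu(F_{s'})/\mu(F_s)$ is at most both $M/B$ and $2^\Delta$. □

**Corollary 2.** With $\epsilon=\gamma/3$ and $\gamma\le1$, normalising the estimates in (1) gives relative error at most $\gamma$. Moreover, the normalised estimates of a single run satisfy
$$\mathbb E|\tilde p_i(x_i)-p_i(x_i)|\le114\sqrt{C\rho}/K,$$
where $\tilde p_i$ is any distribution if both estimates vanish.

*Proof.* The first claim follows from $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$ and $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. For the second, put $e=\tilde D_i-D_i$. Then
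$$Z\big(\tilde p_i(1)-p_i(1)\big)=\tilde p_i(-1)e(1)-\tilde p_i(1)e(-1).$$
Apply (5) to both terms and use $\sqrt{p_i(1)}+\sqrt{p_i(-1)}\le\sqrt2$. □

We now show that the rate $\sqrt{C\rho}/K$ is optimal. A *local rule* uses two mixtures and fresh randomness to return a non-negative combination of at most $K$ tensors of their product. It may also depend on its position in the tree. It is *unbiased* if its expected output is the product. Independent sampling, importance sampling and Algorithm 1 are all of this kind.

**Theorem 2.** Fix an unbiased local rule, integers $K,G\ge1$, and a power of two $R$. There is a model with $C=3G$ cliques, together with a junction tree with equal cluster sizes and a multiplication order, such that $\rho\le3R^2$, $p_0(1)=1/2$, and
$$\mathbb E\left|\frac{\tilde D_0(1)}{D_0(1)}-1\right|\ge\frac1{600}\min\Big\{1,\frac{R\sqrt C}{K}\Big\}.$$

*Proof.* Put $n=\lceil2K/R\rceil$. Take a path of $G$ clusters sharing only a variable $X_0$, on which no potential depends. Each cluster has its own variables $\mathbf v\in\{\pm1\}^{\log_2R}$ and $\mathbf y\in\{\pm1\}^n$, and three potentials, whose tensors are shown in brackets:
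$$\phi_1=\sum_{\mathbf a}\tfrac1R\big[R\,1_{\mathbf v=\mathbf a}\big],\qquad
\phi_2=\sum_{k=1}^n\tfrac1n\big[1+\tfrac{y_k}2\big],\qquad
\phi_3=\tfrac12[1]+\tfrac12\big[R\,1_{\mathbf v=\boldsymbol\alpha}(1+\tfrac{\sigma y_j}2)\big].$$
The parameters $\boldsymbol\alpha$, $j$ and $\sigma=\pm1$ will be chosen separately for each cluster. Give each potential the scope $(X_0,\mathbf v,\mathbf y)$ and one private dummy variable, so that the scopes are distinct max-cliques. Since $\mu(\phi_1\phi_2\phi_3)=1+\sigma/(8n)$ and all message tensors equal 1, we have $\rho\le\frac94R^2\cdot\frac87<3R^2$.

Multiply $\phi_1$ by $\phi_2$ first. The result $\tilde f$ does not depend on the parameters, and it omits at least half of the $Rn$ terms. Let $E_\sigma=\mu((\tilde f-\phi_1\phi_2)\phi_3)$. Then $E_+-E_-$ is $R/4$ times the change in the weight of term $(\boldsymbol\alpha,j)$. If that term is omitted, $|E_+|+|E_-|\ge1/(4n)$.

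Averaging over the parameters shows that some choice has $\mathbb E|E_\sigma|\ge1/(16n)$. Fix such a choice in every cluster. The ratios $U_t=\mu(\tilde f\phi_3)/\mu(\phi_1\phi_2\phi_3)$, one for each cluster $t$, are independent, have mean 1, and satisfy $\mathbb E|U_t-1|\ge1/(18n)$.

All other multiplications are unbiased. By Jensen's inequality, the error to be bounded is therefore at least $\mathbb E|\prod_tU_t-1|$. We claim that if $0<\eta\le G^{-1/2}$ and $\mathbb E|U_t-1|\ge2\eta$ for all $t$, then
$$\mathbb E\Big|\prod_tU_t-1\Big|\ge\frac{\eta\sqrt G}{\pi}. \tag{8}$$

First, $\mathbb Eh(U_t)\ge\frac12h(1-\eta)+\frac12h(1+\eta)$ for every convex $h$. To see this, subtract a linear function so that $h(1\pm\eta)=0$. Then $h\ge0$ outside $(1-\eta,1+\eta)$. The conditional means of $U_t$ on $\{U_t>1\}$ and on its complement both lie outside that interval, so Jensen's inequality gives $\mathbb Eh(U_t)\ge0$.

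We may thus replace the $U_t$, one at a time, by $1+\eta\zeta_t$ with independent uniform signs $\zeta_t$. With $\tau=G^{-1/2}$, testing against the mean-zero function $\sin(\tau\sum_t\zeta_t)$ gives
$$\mathbb E\Big|\prod_t(1+\eta\zeta_t)-1\Big|\ge\operatorname{Im}\big[(\cos\tau+\mathrm i\,\eta\sin\tau)^G\big].$$
This complex number has modulus at least $\cos^G\tau\ge1/2$. Its argument $G\arctan(\eta\tan\tau)$ is at least $\eta\sqrt G$, by concavity of $\arctan$, and at most $\tan1<\pi/2$. This proves (8).

Take $\eta=\min\{1/(36n),G^{-1/2}\}$ and use $n\le\max\{2,3K/R\}$. □

The same construction shows that no analysis of independent sampling can reach (5). Take $R=2$ and $n=1$. Each $U_t$ is then a non-constant affine function of a $\mathrm{Binomial}(K,\frac12)$ proportion, so $\mathbb E|U_t-1|=\Omega(K^{-1/2})$. By (8), the original rule has mean relative error $\Omega(\min\{1,\sqrt{C/K}\})$, although $\rho\le12$.

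## 5. Other Multiplication Rules

### 5.1. Independent Sampling

For the unchanged algorithm, one factor of $C$ and the linear dependence on $T$ can still be removed. We use the pointwise ratio suggested by Wrigley et al. (2017).

**Theorem 3.** Let $\kappa\ge1$. Let $\mathcal E$ be the event that every product $f=\sum_ka_k\psi_k$ approximated by TBP satisfies $W(f)\psi_k\le\kappa f$ pointwise for all $k$. If
$$K\ge36\,C\kappa\,\epsilon^{-2}\ln(3N/\delta),$$
then the probability that $\mathcal E$ holds and (1) fails is at most $\delta$. Under the original hypothesis, $\mathcal E$ always holds with $\kappa=M/B$.

*Proof.* Fix $A=\{X_i=x_i\}$ with $D_i(x_i)>0$, since zero marginals are estimated exactly. For the $t$th multiplication in its expression tree, let $R_t=\tilde f/f$. Set $R_t=1$ where $f=0$, and everywhere if $f$ violates the condition. Given the past, $R_t(\mathbf x)$ is an average of $K$ independent variables in $[0,\kappa]$ with mean 1.

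On $\mathcal E$, the run equals an exact run with the $R_t$ inserted as extra potentials. So $\tilde D_i(x_i)/D_i(x_i)$ equals
$$U=\sum_{\mathbf x\in A}\frac{D(\mathbf x)}{D_i(x_i)}V(\mathbf x),\qquad V(\mathbf x)=\prod_tR_t(\mathbf x).$$

Fix $\mathbf x$. We have $\mathbb E(V-1)^2\le(1+\kappa/K)^C-1\le\epsilon^2/4$. Reveal the samples one at a time, stopping after the first multiplication at which the partial product differs from 1 by more than $\epsilon/2$. The resulting martingale has increments bounded by $r=3\kappa/(2K)$. Its conditional variances sum to at most $v=9(C-1)\kappa/(4K)$.

Freedman's (1975) inequality bounds the probability that such a martingale deviates by $a$ by $2\exp(-a^2/(2v+2ra/3))$. Thus
$$P(|V-1|>\epsilon/2)\le2e^{-\epsilon^2K/(18C\kappa)}.$$
Let $h(y)=(|y-1|-\epsilon/2)_+$. By Markov's inequality, convexity of $h$, and Cauchy–Schwarz,
$$P(|U-1|>\epsilon)\le\frac2\epsilon\max_{\mathbf x}\mathbb Eh(V(\mathbf x))\le\sqrt2\,e^{-\epsilon^2K/(36C\kappa)}.$$
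Sum over the $2N$ entries. □

### 5.2. Deterministic Rounding

Call a run *admissible* if it replaces each product by a mixture with the same weight and a subset of its tensors. Call the model *$\kappa$-bounded* if $H(f)\le\kappa\min f$ for every product $f$ in every admissible run.

Admissible runs are limits of possible TBP runs. So if $M$ and $B$ are valid for all runs and sample sizes, the model is $(M/B)$-bounded. Requiring one pair $M,B$ for all runs is restrictive: a run with $K=1$ then returns at most $M/B$ times its mean, and averaging $O((M/B)\epsilon^{-2}\log(N/\delta))$ such runs already gives (1). Our definition lets the scale vary between runs and between multiplications.

We use the Fourier coefficients $\hat f(S)=\mu(f\prod_{j\in S}x_j)$. A tensor $\psi=\prod_j(\alpha_j+\beta_jx_j)$ with non-negative factors satisfies
$$\sum_S|\hat\psi(S)|=\prod_j(\alpha_j+|\beta_j|)=\max\psi. \tag{9}$$

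**Lemma 3.** In an admissible run of a $\kappa$-bounded model, let $f$, $s$ and $b$ be as in (6), where $A$ may also be the whole space. Let $Z'$ be the value of $Y$ for the whole space when work on $s$ began. Then
$$\mu(b^2)^{1/2}\le\sum_S|\hat b(S)|\le\frac{\kappa\,2^{-|\mathbf X_s|}Z'}{\min f}.$$

*Proof.* Keep the messages completed before work on $s$ began, and compute the belief $P$ at $s$ with no further approximation. This is an admissible run, so $H(P)\le\kappa\mu(P)=\kappa2^{-|\mathbf X_s|}Z'$.

The mixture $fb^\circ$ has the same weight as $P$ and a subset of its tensors. Hence every tensor $\chi$ of $b^\circ$ satisfies $W(b^\circ)\chi\min f\le H(P)$. Inserting $1_A$ keeps each term rank-1 and does not increase it. Summing (9) over the terms gives the second inequality. The first follows from Parseval's identity. □

**Theorem 4.** There is a deterministic multiplication rule, running in time polynomial in $K$, $T$ and the size of its input, for which every $\kappa$-bounded model satisfies (1) whenever $K\ge8C\kappa^3/\epsilon$.

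*Proof.* Normalise the product as $f=\sum_kw_k\psi_k$, with $\sum_kw_k=1$ and $\psi_k\le H=H(f)$. We round $t_k=Kw_k$ to integers by the method of Beck & Fiala (1981).

Call $k$ *free* if $t_k$ is not an integer. Call $S$ *heavy* if $\sum_{k\text{ free}}|\hat\psi_k(S)|>2H$. If there are $n>0$ free indices, then $n\ge2$, and by (9) fewer than $n/2$ sets are heavy. So some non-zero direction in the free coordinates preserves $\sum_kt_k$, and also $\sum_kt_k\hat\psi_k(S)$ for every heavy $S$. Move along it until another coordinate becomes an integer, and repeat.

Once $S$ is not heavy, it never becomes heavy again, and each free coordinate subsequently changes by at most 1. The output $\tilde f=K^{-1}\sum_kt_k\psi_k$ therefore has at most $K$ terms, and every Fourier coefficient of $\tilde f-f$ is at most $2H/K$ in absolute value.

To find the heavy sets, decide membership in $S$ one variable at a time. For any prefix of decisions, the total of $\sum_{k\text{ free}}|\hat\psi_k(S)|$ over its extensions is computable from the product form. Discard prefixes whose total is at most $2H$. Fewer than $n/2$ survive at each depth.

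By Parseval's identity and Lemma 3, one multiplication changes $Y$ by at most $2\kappa^2Z'/K$. Applied to the whole space, this gives $Z'\le2Z$ throughout, by induction. Each marginal thus has error at most $4C\kappa^2Z/K\le\epsilon Z/(2\kappa)$. The exact run is admissible, so $\max F_s\le\kappa\min F_s$ for a cluster $s$ containing $X_i$. Hence $D_i(x_i)\ge Z/(2\kappa)$, and (1) follows. □

### 5.3. Subquadratic Multiplication

Algorithm 1 takes roughly $K^2$ time, so its gain over Theorem 3 is in the size of the messages. Under a stronger hypothesis, we can also gain in time.

**Proposition 2.** Suppose that each potential has at most $K$ terms, and that $H(g)H(h)\le\kappa\min(gh)$ whenever an admissible run multiplies $g$ by $h$. There is an unbiased rule with expected time $\tilde O((T+1)K^{11/6})$ per multiplication, for which each $\tilde D_i(x_i)$ has relative variance at most $\epsilon^2$ once $K^2/\log(2K)\ge c\,C\kappa^6/\epsilon^2$. Here $c$ is an absolute constant.

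*Proof.* We first sketch a non-zero tensor $\psi$. By (9), $|\hat\psi|/\max\psi$ is a product distribution on sets. Draw a uniform point from each of $q$ equal subintervals of $[0,1]$. Map each point to a set $S$ by the inverse distribution function in lexicographic order, in time $O(T+1)$. For each point, add $\operatorname{sign}(\hat\psi(S))\max\psi/q$ to coordinate $S$ of a vector $y_\psi$.

Then $\mathbb Ey_\psi=\hat\psi$ and $\|y_\psi\|\le\max\psi$. A subinterval that maps to a single set contributes no variance, and each set meets at most two other subintervals. Hence
$$\operatorname{Var}\langle y_\psi,\hat b\rangle\le2(\max\psi)^2\mu(b^2)/q^2.$$

Next we reduce a mixture $f$ from $n_0$ to at most $m$ terms. In a round with $n>m$ terms, pair the $\lfloor n/2\rfloor$ lightest terms with other terms. Put $q=\lceil m/\sqrt n\rceil$ and $\tau=4H(f)/n$. For each pair, take the vector $a_k(y_{\psi_k}-y_{\psi_l})/\tau$, which has norm at most 1, and append a unit coordinate of its own. Draw signs by Lemma 1 and update the weights as in Algorithm 1.

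As in Lemma 2, let $\theta$ consist of $\tau\hat b$ followed by the sketching residuals. The variance that the round adds to $\mu(fb)$ is at most
$$4\,\mathbb E\|\theta\|^2\le4\tau^2\mu(b^2)(1+n/q^2)\le128H(f)^2\mu(b^2)/m^2.$$
Each round removes a constant fraction of the terms in expectation, so the expected number of rounds is $O(\log n_0)$. If Gaussian coordinates are generated only when first used, the expected time is $\tilde O((T+1)(n_0+m\sqrt{n_0}))$.

To multiply $g$ by $h$, let $m=\lceil K^{2/3}\rceil$. Cut $g$ into $m$ parts $g_j$ of equal weight, splitting terms where necessary, so that $g_j\le H(g)/m$. Let $h_1,\dots,h_m$ be independent reductions of $h$ to $m$ terms. Form $\sum_jg_jh_j$, which has $O(K^{5/3})$ terms, and reduce it to $K$ terms. Both stages take expected time $\tilde O((T+1)K^{11/6})$.

Apply the variance bound to each $h_j$ with the function $g_jb$, and then to the last reduction. Since $m^3\ge K^2$, the total variance is
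$$O\big(H(g)^2H(h)^2\mu(b^2)\log(2K)/K^2\big).$$
The model is $\kappa$-bounded, because $H(gh)\le H(g)H(h)$. By Lemma 3, each increment of $Y$ has conditional variance at most $\lambda Z'^2$, where $\lambda=O(\kappa^4\log(2K)/K^2)$. For large $c$ we have $C\lambda\le1/2$, and induction gives $\mathbb EZ'^2\le2Z^2$. Thus
$$\operatorname{Var}\tilde D_i(x_i)\le2C\lambda Z^2\le8C\kappa^2\lambda\,D_i(x_i)^2\le\epsilon^2D_i(x_i)^2.\qquad\square$$

For fixed $\kappa$, one marginal then costs $\tilde O((T+1)C^{23/12}\epsilon^{-11/6})$, compared with $\tilde O((T+1)C^2\epsilon^{-2})$ from Theorem 3. The hypothesis holds at any width if all univariate factors are at most 1 and, for every label, the factors on any one cluster have product at least $1/\kappa$.

## 6. Conclusion and Future Work

Correlating the samples in each multiplication reduces the number of terms needed by tensor belief propagation from order $C^2/\epsilon^2$ to order $\sqrt C/\epsilon$, and removes the linear dependence on the width. The error rate $\sqrt{C\rho}/K$ is the best possible for unbiased local rules.

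Our lower bound does not cover biased rules, rules that inspect the rest of the model, or a different choice of multiplication order. It also leaves open the best dependence on $p_*$. We have not optimised the constants or run experiments, so the sample sizes at which thinning helps in practice remain to be determined.
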